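# Discounted Weights: A Short Proof for Submodular Maximization under Packing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chekuri, Jayram and Vondrák showed that the multilinear extension of a monotone submodular function on $n$ elements can be maximized under linear packing constraints, to within a factor $1-1/e-\epsilon$, using $\tilde O(n/\epsilon^2)$ partial derivatives. We give a short, self-contained proof of this theorem. The algorithm sweeps over the coordinates a fixed number of times. It raises each coordinate while its derivative exceeds its price, and it discounts all prices after each sweep. The analysis rests on one potential, which is linear in the objective value and the weights. The same method proves their $(1/e-\epsilon)$-approximation for non-monotone functions.

## 1 Introduction

Many approximation algorithms for submodular maximization first solve a continuous relaxation and then round [8]. For linear packing constraints, Chekuri, Jayram and Vondrák [9] showed that multiplicative weight updates (MWU) solve the relaxation quickly. The purpose of this note is to give a simpler proof of their result.

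We begin with the definitions. A function $f:2^{[n]}\to\mathbb R_+$ is *submodular* if the marginal value $f(S+j)-f(S-j)$ of each element $j$ is non-increasing in $S$. It is *monotone* if all marginal values are non-negative. Its *multilinear extension* is $F(\mathbf x)=\mathbb E[f(R)]$, where $R$ contains each $j$ independently with probability $x_j$. More generally, a twice-differentiable function on $[0,1]^n$ is *smooth submodular* if all its second partial derivatives are non-positive. Given $A\in\mathbb R_+^{m\times n}$ with $m\ge1$, we wish to approximate

$$\mathsf{OPT}=\max\{F(\mathbf x):\ 0\le \mathbf x\le\mathbf 1,\ A\mathbf x\le\mathbf 1\}.$$

### 1.1 Our Results

Let $L$ be the size of $A$ in sparse form, namely $m+n$ plus the number of non-zero entries. Thus $L\le(m+n)^2$. The notation $\tilde O$ hides factors polylogarithmic in $m$, $n$ and $1/\epsilon$.

**Theorem 1.** *Suppose that $F$ is the multilinear extension of a monotone submodular $f:2^{[n]}\to\mathbb R_+$, and let $\epsilon\in(0,\frac12)$. A feasible point of value at least $(1-1/e-\epsilon)\mathsf{OPT}$ can be found with*

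- *$O(n\log(m+n)/\epsilon^2)$ evaluations of partial derivatives of $F$,*
- *and $O(L\log(m+n)/\epsilon^2)$ arithmetic steps.*

*Given only a value oracle for $f$, such a point can be found with high probability using $\tilde O(n^2/\epsilon^4)$ oracle calls.*

This contains the main theorem of [9] (Theorem 1 there), with $L$ in place of $(m+n)^2$. We do not need the assumption $A_{ij}\le1$ that is added in [9, Section 3.1.1]. The entire proof is in Section 2 and invokes no earlier result.

The method also gives the companion result [9, Theorem 2], whose three bounds are $O(mn^2/\epsilon^2)$, $O(m^2n^2/\epsilon^2)$ and $\tilde O(mn^3/\epsilon^4)$. Section 3 and the appendix serve only this second theorem.

**Theorem 2.** *Suppose that $F$ is non-negative and smooth submodular, and let $\epsilon\in(0,\frac12)$. A feasible point of value at least $(1/e-\epsilon)\mathsf{OPT}$ can be found within the bounds of Theorem 1 on derivatives and arithmetic steps. When $F$ is the multilinear extension of a non-negative submodular $f$, it can be found with high probability using $\tilde O(n^3/\epsilon^4)$ oracle calls to $f$.*

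**Comparison with earlier proofs:** The algorithm of [9] repeatedly selects the coordinate with the best ratio of gain to cost, and advances a clock by an amount that depends on the weights. Its proof bounds the total weight in terms of the clock, counts iterations by pigeonhole, and solves a greedy recurrence. It then introduces a bucket structure to reach the stated oracle bound, and repeats the value analysis to absorb the errors.

The earlier discrete algorithm of Azar and Gamzu [3] also searches for the best ratio, and can make quadratically many queries. The later algorithms of Chekuri and Quanrud [10] and of Ene, Nguyễn and Vladu [11] are parallel, so they must also control simultaneous changes in many coordinates. The latter paper obtains $\tilde O(1/\epsilon^2)$ gradient evaluations for both problems. It uses a guess of $\mathsf{OPT}$, a second-order estimate for the softmax function, and a separate argument for the number of iterations.

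These analyses show that each increase of $\mathbf x$ makes sufficient progress. In ours an increase only has to break even, and this is exactly the condition that the algorithm tests. Progress comes from discounting the weights, which happens a prescribed number of times. The selection rule, the data structure, the variable clock and the iteration count all disappear, and sampling errors cost one extra term in one inequality.

**Other Related Work:** The ingredients of the algorithm are known; the contribution here is the analysis. Scaling the increments by column goes back to Garg and Könemann [15]. Round-robin sweeps against a geometrically changing threshold were used for linear programs by Fleischer [14] and Young [17] (see also Quanrud [16]), and for submodular functions by Badanidiyuru and Vondrák [4]. Discounting the weights is equivalent to lowering such a threshold.

The closest algorithm in form is the linear programming solver of Bhattacharya, Kiss and Saranurak [5]. It can be read as the online algorithm of Buchbinder and Naor [7] with occasional downscaling, and it is analyzed through a regret bound. A linear objective minus a fixed exponential penalty serves as the potential in [1, 2]. Ideas specific to non-monotone functions are credited in Section 3.

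## 2 Discounted MWU for monotone submodular functions

We first normalize the instance. Append the constraints $x_j\le1$ to $A$; from now on $m$ counts these rows too. Let $u_j=1/\max_iA_{ij}\le1$. Multiply column $j$ by $u_j$, and replace $F(\mathbf x)$ by $F(u_1x_1,\dots,u_nx_n)$. Every column now has largest entry $1$. Hence the feasible region $P=\{\mathbf x\ge0:A\mathbf x\le\mathbf 1\}$ lies in $[0,1]^n$ and contains every unit vector $\mathbf e_j$. Let $\mathbf x^*\in P$ be optimal.

After this scaling, if $R$ contains each $k$ independently with probability $u_kx_k$, then

$$\partial_jF(\mathbf x)=\mathbb E\big[u_j\,(f(R+j)-f(R-j))\big].\tag{1}$$

So $\partial_jF$ is non-negative, non-increasing in $\mathbf x$, and independent of $x_j$. Integrating the gradient from $\mathbf x$ to the coordinate-wise maximum $\mathbf x\vee\mathbf x^*$ gives the usual inequality

$$\mathsf{OPT}-F(\mathbf x)\le F(\mathbf x\vee\mathbf x^*)-F(\mathbf x)\le\mathbf x^*\cdot\nabla F(\mathbf x).\tag{2}$$

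Let $M=\max_j\partial_jF(0)$. Since $\partial_jF(0)=F(\mathbf e_j)-F(0)$, we have $M\le\mathsf{OPT}$.

### 2.1 The algorithm and its analysis

It suffices to lose $O(\epsilon)$ in the ratio, so we may assume that $1/\epsilon$ is an integer and at least $4$. Set

$$\eta=1+\lceil 2\ln(mn)/\epsilon\rceil,\qquad\delta=\epsilon/\eta,\qquad T=(1-\epsilon)/\delta .$$

Then $T$ is an integer, $\eta\ge1/\epsilon$, and $(1+\epsilon)^{\eta-1}\ge mn$.

The algorithm keeps a weight $w_i$ for each row. We write $W=\sum_iw_i$ and call $(A^\top\mathbf w)_j$ the *price* of coordinate $j$. To treat exact and sampled derivatives together, we allow line 4 to use any number $g$ with

$$(1-\epsilon)\,\partial_jF(\mathbf x)-\epsilon M/n\ \le\ g\ \le\ \partial_jF(\mathbf x).\tag{3}$$

**Algorithm 1** Discounted MWU, monotone case

```
1: x = 0;  w_i = M/m for all i
2: for k = 0, ..., T-1 do                            // a round
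3:     for j = 1, ..., n do                          // the sweep
4:         g = ∂_j F(x), or an estimate obeying (3)
5:         while g > (Aᵀw)_j and W < nM do           // a step
6:             x_j = x_j + δ
7:             w_i = (1 + ε A_ij) w_i for all i
8:     w = w / (1 + ε)                               // the discount
9: return x
```

**Lemma 3.** *Whenever $k$ discounts have been made, $A\mathbf x\le(k\delta+\epsilon)\mathbf 1$. In particular, $\mathbf x\in P$ throughout.*

*Proof.* If $M=0$ there are no steps, so let $M>0$. The test in line 5 keeps $W\le(1+\epsilon)nM$. Since $1+\epsilon a\ge(1+\epsilon)^a$ for $a\in[0,1]$,

$$\frac Mm(1+\epsilon)^{(A\mathbf x)_i/\delta-k}\ \le\ w_i\ \le\ (1+\epsilon)nM\ \le\ \frac Mm(1+\epsilon)^{\eta}.$$

Comparing exponents gives $(A\mathbf x)_i\le(k+\eta)\delta=k\delta+\epsilon$. $\square$

Next we show that the total weight bounds the distance to the target value $V=(1-2\epsilon)\mathsf{OPT}$.

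**Lemma 4.** *At the end of every sweep, $V-F(\mathbf x)\le W$.*

*Proof.* If $W\ge nM$, this follows from (2), because $\mathbf x^*\cdot\nabla F(\mathbf x)\le nM$.

Otherwise $W<nM$ held throughout the sweep, so each while loop ended with $g\le(A^\top\mathbf w)_j$. During a sweep prices only rise and derivatives only fall. By (3), at the end of the sweep we therefore have

$$(1-\epsilon)\nabla F(\mathbf x)-\frac{\epsilon M}{n}\mathbf 1\le A^\top\mathbf w .$$

Take the inner product with $\mathbf x^*$ and use (2):

$$(1-\epsilon)(\mathsf{OPT}-F(\mathbf x))-\epsilon M\le\mathbf w\cdot A\mathbf x^*\le W.$$

The left side is at least $V-F(\mathbf x)$, since $M\le\mathsf{OPT}$ and $F\ge0$. $\square$

**Lemma 5.** *The output satisfies $F(\mathbf x)\ge(1-1/e-5\epsilon)\mathsf{OPT}$.*

*Proof.* Consider the potential

$$\Phi=V-F(\mathbf x)+W/\eta .$$

Initially $\Phi\le V+\epsilon M\le\mathsf{OPT}$.

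A step raises $F(\mathbf x)$ by $\delta\,\partial_jF(\mathbf x)\ge\delta g$. It raises $W/\eta$ by exactly $\delta(A^\top\mathbf w)_j<\delta g$. So steps do not increase $\Phi$.

Just before a discount, Lemma 4 gives $\Phi\le(\eta+1)W/\eta$. The discount therefore lowers $\Phi$ by

$$\frac{\epsilon}{1+\epsilon}\cdot\frac W\eta\ \ge\ \gamma\Phi,\qquad\text{where}\quad\gamma=\frac{\epsilon}{(1+\epsilon)(\eta+1)}\ge(1-2\epsilon)\delta.\tag{4}$$

As $\gamma T\ge1-3\epsilon$, after $T$ rounds we have

$$V-F(\mathbf x)\le\Phi\le(1-\gamma)^T\mathsf{OPT}\le e^{-1+3\epsilon}\mathsf{OPT}\le(1/e+3\epsilon)\mathsf{OPT}.\qquad\square$$

### 2.2 Implementation details

**Running time.** The algorithm evaluates $n(T+1)$ partial derivatives, including those that define $M$. Since $x_j\le1$, coordinate $j$ has at most $1/\delta$ steps, and it has $T$ failed tests. If we maintain $W$, each step or test costs time proportional to the number of non-zeros in column $j$. Each discount costs $O(m)$. The total is $O(L/\delta)$, and $T\le1/\delta=O(\log(mn)/\epsilon^2)$.

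**Sampling complexity.** Given an oracle for $f$, we compute $M$ with $n+1$ calls. If $M=0$, then $0$ is optimal by (2). Otherwise, by (1), two calls produce a sample $Z\in[0,1]$ with mean $\mu=\partial_jF(\mathbf x)/M$. Let $\bar Z$ be the average of $r$ fresh samples, and put $\alpha=\epsilon/2$ and $\beta=\epsilon/(2n)$.

We use the standard Chernoff argument, as in [4, 9]. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb E[e^{\pm\alpha(Z-\mu)}]\le e^{\alpha^2\mu}$. By Markov's inequality,

$$\Pr\big[\,|\bar Z-\mu|>\alpha\mu+\beta\,\big]\le2e^{r\alpha^2\mu-r\alpha(\alpha\mu+\beta)}=2e^{-r\epsilon^2/(4n)}.$$

Outside this event, $g=M(\bar Z-\beta)/(1+\alpha)$ satisfies (3). With $r=\lceil4n\epsilon^{-2}\ln(2nT/\rho)\rceil$, all $nT$ estimates satisfy (3) with probability at least $1-\rho$. For inverse-polynomial $\rho$, they take $2rnT=\tilde O(n^2/\epsilon^4)$ calls.

This completes the proof of Theorem 1.

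## 3 Discounted MWU for non-monotone submodular functions

Now let $F$ be non-negative and smooth submodular. We keep the normalization and the parameters $\eta,\delta,\gamma$, and write $a^+=\max\{a,0\}$. The gradient is still non-increasing, so $F$ is concave along non-negative directions. Since $F\ge0$, for $\mathbf a\le\mathbf b$ in $[0,1]^n$ and $\theta\in[0,1]$ we get

$$F((1-\theta)\mathbf a+\theta\mathbf b)\ge\max\{(1-\theta)F(\mathbf a),\ \theta F(\mathbf b)\}.\tag{5}$$

We add two known devices. Following the measured continuous greedy algorithm of Feldman, Naor and Schwartz [13], the solution is a damped copy $\mathbf z$ of $\mathbf x$. Following [9], we take derivatives at a point $\mathbf z'$ slightly ahead of the solution. The multiplicative form of this look-ahead and our starting point come from [11]. Define

$$z_j=1-e^{-x_j},\qquad z'_j=1-e^{-(1+\epsilon)x_j},$$

so that $\mathbf z\le\mathbf z'\le(1+\epsilon)\mathbf z\le(1+\epsilon)\mathbf x$. As in [9], an exponential counts as one arithmetic step.

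The gradient at $0$ may now be very large, so we redefine $M$. Let $\phi_j(s)=\partial_jF(s\mathbf e_j)^+$ and $\ell=\lceil\log_2(2n/\epsilon)\rceil$, and put $M=\max_j\sum_{h=0}^{\ell}2^{-h}\phi_j(2^{-h})$. Each $\phi_j$ is non-increasing, and $\int_0^1\phi_j=\max_sF(s\mathbf e_j)-F(0)\le\mathsf{OPT}$. Comparing the sum with the integral gives, for every $j$,

$$\int_{2^{-\ell}}^1\phi_j(s)\,ds\ \le\ M\ \le\ 2\,\mathsf{OPT}.\tag{6}$$

We now take $T=(1-3\epsilon)/\delta$. Each test in line 4 below uses a fresh value $d$ with $|d-\partial_jF(\mathbf z')|\le\xi$, where $\xi=\epsilon\,\mathsf{OPT}/n$. The exact derivative is one such value.

**Algorithm 2** Discounted MWU, non-monotone case

```
1: x_j = ε/n for all j;  w_i = M/m for all i
2: for k = 0, ..., T-1 do
3:     for j = 1, ..., n do
4:         while (1 - z'_j) d > (Aᵀw)_j and W < nM do
5:             s = min{δ, ε x_j};  x_j = x_j + s
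6:             w_i = (1 + η s A_ij) w_i for all i
7:     w = w / (1 + ε)
8: return z
```

The starting point contributes at most $\epsilon$ to each row. The proof of Lemma 3, with $a=sA_{ij}/\delta$, bounds the contribution of the steps. So after $k$ discounts,

$$\|\mathbf x\|_\infty\le\|A\mathbf x\|_\infty\le k\delta+2\epsilon\le1-\epsilon.\tag{7}$$

In particular $\mathbf z,\mathbf z'\in P$.

**Lemma 6.** *At the end of the sweep in round $k$, we have $(e^{-k\delta}-5\epsilon)\mathsf{OPT}-F(\mathbf z)\le W$.*

*Proof.* We first show that

$$F(\mathbf z'\vee\mathbf x^*)-F(\mathbf z')\le W+\epsilon\,\mathsf{OPT}.\tag{8}$$

Suppose that $W\ge nM$. Move from $\mathbf z'$ to $\mathbf z'\vee\mathbf x^*$ one coordinate at a time. Since $z'_j\ge\epsilon/(2n)\ge2^{-\ell}$, each coordinate gains at most $M$ by (6). This gives (8).

Suppose instead that $W<nM$. Then every while loop ended on the price test. During a sweep prices only rise and $(1-z'_j)\partial_jF(\mathbf z')^+$ only falls. So at its end, $(1-z'_j)\partial_jF(\mathbf z')^+\le(A^\top\mathbf w)_j+\xi$ for all $j$. As $(x_j^*-z'_j)^+\le x_j^*(1-z'_j)$, the left side of (8) is at most

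$$\sum_j(x_j^*-z'_j)^+\,\partial_jF(\mathbf z')\le\mathbf w\cdot A\mathbf x^*+n\xi\le W+\epsilon\,\mathsf{OPT}.$$

It remains to bound the two terms on the left of (8). As in [9, 13], apply (5) with $\theta=\|\mathbf z'\|_\infty$, $\mathbf a=\mathbf x^*$ and $\mathbf b=\mathbf x^*+(\mathbf z'-\mathbf x^*)^+/\theta\le\mathbf 1$. Together with (7), this gives

$$F(\mathbf z'\vee\mathbf x^*)\ge e^{-(1+\epsilon)\|\mathbf x\|_\infty}\mathsf{OPT}\ge(e^{-k\delta}-3\epsilon)\mathsf{OPT}.$$

Next apply (5) with $\theta=1/(1+\epsilon)$, $\mathbf a=\mathbf z-(\mathbf z'-\mathbf z)/\epsilon\ge0$ and $\mathbf b=\mathbf z'$. This gives $F(\mathbf z')\le(1+\epsilon)F(\mathbf z)\le F(\mathbf z)+\epsilon\,\mathsf{OPT}$. Substituting both bounds into (8) proves the lemma. $\square$

**Lemma 7.** *The output satisfies $F(\mathbf z)\ge(1/e-8\epsilon)\mathsf{OPT}$.*

*Proof.* Let $\Psi=F(\mathbf z)-W/\eta+\xi\|\mathbf x\|_1+5\epsilon\,\mathsf{OPT}$, and let $\Psi_k$ be its value after $k$ rounds. By (6), $\Psi_0\ge0$.

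Consider a step, and let $g=(1-z'_j)d>0$ be the tested quantity. While $x_j$ grows by $s\le\epsilon x_j$, the point $\mathbf z$ stays below the tested point $\mathbf z'$. So $F(\mathbf z)$ grows at rate $(1-z_j)\partial_jF(\mathbf z)\ge(1-z_j)(d-\xi)\ge g-\xi$. Meanwhile $W/\eta$ grows by $s(A^\top\mathbf w)_j<sg$. Hence steps do not decrease $\Psi$.

Just before the discount in round $k$, Lemma 6 gives $e^{-k\delta}\mathsf{OPT}-\Psi\le(\eta+1)W/\eta$. The calculation in (4) then yields

$$\Psi_{k+1}\ge(1-\gamma)\Psi_k+\gamma e^{-k\delta}\mathsf{OPT}.$$

Since $\gamma\le\delta/(1+\delta)$, we have $1-\gamma\ge e^{-\delta}$. By induction, $\Psi_k\ge k\gamma e^{-k\delta}\mathsf{OPT}$. Finally, $\gamma T\ge1-5\epsilon$ and $T\delta\le1$, so

$$F(\mathbf z)\ge\Psi_T-6\epsilon\,\mathsf{OPT}\ge\Big(\frac{1-5\epsilon}{e}-6\epsilon\Big)\mathsf{OPT}\ge(1/e-8\epsilon)\mathsf{OPT}.\qquad\square$$

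### 3.1 Implementation details

**Running time.** Each coordinate has at most $1/\delta$ steps of length $\delta$, and at most $\log_{1+\epsilon}(n/\epsilon)=O(1/\delta)$ shorter steps. Computing $M$ takes $n(\ell+1)=O(n/\delta)$ derivatives. As in Section 2.2, the totals are $O(n/\delta)$ derivatives and $O(L/\delta)$ arithmetic steps.

**Sampling complexity.** For a multilinear extension, $M$ is determined by the values of $f$ on the empty set and the singletons. Appendix A shows how to obtain each value $d$ with high probability from $\tilde O(n^2/\epsilon^2)$ calls to $f$. There are $O(n/\delta)$ tests, so $\tilde O(n^3/\epsilon^4)$ calls suffice.

This completes the proof of Theorem 2.

## A Sampling for non-monotone submodular functions

The details of sampling in the non-monotone case are omitted in [9]. Some care is needed, because a marginal value can be far below $-\mathsf{OPT}$. We use importance sampling and two published facts.

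- If $f$ is non-negative and submodular, a uniformly random subset of a set $S$ has expected value at least $\frac14\max_{Q\subseteq S}f(Q)$ [12].
- (Efron–Stein inequality [6].) If $G$ and $G_1,\dots,G_n$ are functions of $n$ independent variables and $G_k$ does not depend on the $k$-th variable, then $\operatorname{Var}G\le\sum_k\mathbb E[(G-G_k)^2]$.

Write $F_0$ for the multilinear extension of $f$ before normalization.

**Lemma 8.** *Let $f$ be non-negative and submodular, let $\mathbf p\in[0,1]^n$, and suppose that $F_0(\mathbf q)\le U$ for all $0\le\mathbf q\le\mathbf p$. Given the singleton values $f(k)$, but not $U$, one call to $f$ yields a random variable $Z$ with $\mathbb E[Z]=F_0(\mathbf p)$ and $\mathbb E[Z^2]=O(U^2)$.*

*Proof.* Order the elements by decreasing $f(k)$, and let $B$ be the longest prefix with $\sum_{k\in B}p_k\le\frac12$. Put $\sigma=\sum_{k\in B}p_kf(k)$. Let $\tau$ be the largest singleton value outside $B$, or $0$ if there is none.

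If $0\le\mathbf q\le\mathbf p$ and $\|\mathbf q\|_1\le\frac12$, the singletons alone contribute at least $\frac12\sum_kq_kf(k)$ to $F_0(\mathbf q)$. Restricting $\mathbf p$ to $B$ shows that $\sigma\le2U$. Adding enough of the next element to reach total mass $\frac12$ shows that $\tau\le4U$.

Let $R$ contain each $k$ independently with probability $p_k$. If $\sigma=0$, take $Z=f(R)$. Otherwise let $S=R$ with probability $\frac12$. With the remaining probability let $S=R+k$, where $k\in B$ is drawn independently with probability $p_kf(k)/\sigma$. For every set $X$,

$$\Pr[S=X]=\tfrac12h(X)\Pr[R=X],\qquad\text{where}\quad h(X)=1+\frac1\sigma\sum_{k\in X\cap B}f(k).$$

So $Z=2f(S)/h(S)$ has mean $F_0(\mathbf p)$. In both cases subadditivity gives $Z\le2G+2\sigma$, where $G=\max_{Q\subseteq R\setminus B}f(Q)$.

It remains to bound $\mathbb E[G^2]$. A uniformly random subset of $R\setminus B$ has a product distribution with marginals below $\mathbf p$, so the first fact gives $\mathbb E[G]\le4U$. Let $Q$ attain $G$, and define $G_k$ like $G$ with $R-k$ in place of $R$. If $k\notin Q$, then $G_k=G$. If $k\in Q$, then $0\le G-G_k\le f(Q)-f(Q-k)\le\tau$. Submodularity also gives $\sum_{k\in Q}(f(Q)-f(Q-k))\le f(Q)=G$. By the second fact, $\operatorname{Var}G\le\tau\,\mathbb E[G]\le16U^2$. Hence $\mathbb E[G^2]\le32U^2$. $\square$

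Now return to the normalized instance. By multilinearity, $\partial_jF(\mathbf z')$ is the difference of the values of $F$ at two points below $\mathbf z'\vee\mathbf e_j$. Every point $0\le\mathbf q\le\mathbf z'\vee\mathbf e_j$ has $\mathbf q/2\in P$, so $F(\mathbf q)\le2F(\mathbf q/2)\le2\,\mathsf{OPT}$ by (5). Thus Lemma 8 applies to both values with $U=2\,\mathsf{OPT}$.

By Chebyshev's inequality, an average of $O(n^2/\epsilon^2)$ copies of $Z$ is within $\xi/2$ of its mean with probability at least $\frac34$. The median of $O(\log(n/(\delta\rho)))$ such averages makes all the estimates in Algorithm 2 accurate simultaneously, with probability at least $1-\rho$. Each value $d$ therefore costs $\tilde O(n^2/\epsilon^2)$ calls.
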